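# Finite-Sample Anytime-Valid Inference for Fréchet Variance under an Upper Curvature Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Available confidence sequences for Fréchet variance are asymptotic and assume a smooth finite-dimensional model with independent observations. We give a one-pass recursion, with no step size to tune, that certifies a lower bound on the empirical Fréchet variance of any sequence in a CAT(κ) space. When the diameter is bounded and known, it yields a confidence sequence with finite-sample coverage for every i.i.d. stream that has a Fréchet mean. If the data lie in a ball of radius below $\pi/(2\sqrt\kappa)$ and the squared distance to the mean is nondegenerate, the width is asymptotically that of an oracle who knows the mean. The radius is sharp: for any larger one there is a CAT(κ) space in which no estimator is uniformly consistent. For dependent streams in such a ball, estimating the centre is negligible at the root-$n$ scale if forecasting $k$ steps ahead reduces squared error by $o(1/k)$. This can fail when the reduction exceeds order $1/k$ by an arbitrarily slowly growing factor.

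## 1 Introduction

The Fréchet variance of a random object is the least expected squared distance to a fixed point. It measures the spread of covariance matrices, directions and phylogenetic trees. Its fixed-sample limit theory is due to Dubey & Müller (2019), under metric entropy conditions. Confidence sequences, which remain valid under continuous monitoring, are well understood for scalar means (Howard et al., 2021).

Anonymous (2027) connects the two subjects, using either the empirical Fréchet mean or losses evaluated at a predictable stochastic-gradient centre. That work assumes a smooth finite-dimensional chart and a positive-definite Hessian. Its online method also needs a step size matched to a convexity constant. Coverage is asymptotic, and falls to 0.888 at nominal level 0.95 in one of its experiments. It leaves three problems open: finite-sample calibration, nonsmooth spaces and dependent streams.

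The difficulty is one-sided. A predictable loss has conditional mean at least the Fréchet variance, so upper confidence limits are easy. A lower limit must exclude every centre that the algorithm has not visited. Convexity would help, but on the unit sphere squared distance is not convex beyond distance $\pi/2$. Our observation is that squared distance is a convex function of the cosine of distance, and that such cosines can be accumulated in a single point of the Euclidean cone over the space. One centre and a few scalars then give a lower bound on the whole empirical Fréchet function.

We make three contributions.

1. We prove this pathwise bound in every CAT(κ) space, meaning every space with curvature at most κ in the sense of triangle comparison. Its gap is logarithmic in $n$ in balls of radius below $\pi/(2\sqrt\kappa)$.
2. For i.i.d. data in a space of known bounded diameter, we turn the bound into a finite-sample confidence sequence. It has asymptotically the oracle width for nondegenerate laws in such balls, and for some laws with full support on spheres. We show that the radius cannot be enlarged uniformly over spaces.
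3. For dependent streams in such balls, we identify the order of dependence up to which estimating the centre remains negligible. We also give finite-sample intervals when a uniform mixing bound is known.

None of these results assumes smoothness, finite dimension or an entropy bound.

Several ingredients are known. For κ = 0, our recursion is Sturm's (2003) inductive mean with Welford's (1962) variance update, and our inequality is the sum of Sturm's one-step inequalities. The new case is κ > 0, which resembles following the leader on a curved set (Huang et al., 2017). Bracketing an optimal value between online losses and accumulated minorants appears in convex stochastic programming (Lan et al., 2012). Lagging a stable predictor to handle dependence follows Agarwal & Duchi (2013).

The closest geometric work concerns the centre. Arnaudon et al. (2012) and Yokota (2018) prove convergence of stochastic centres, and Antezana et al. (2023) treat inductive means along group rotations. Boukhateb et al. (2026) prove a quadratic variance inequality beyond the convexity radius. Rico & Schötz (2026) bound the error of sample means of dependent data. A recent preprint gives confidence sequences for Riemannian stochastic-gradient iterates (arXiv:2612.32956).

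Section 2 describes the procedure, Section 3 states its guarantees, and Section 4 shows that the main conditions are sharp. Section 5 concludes, and Appendix A contains the proofs.

## 2 Methodology

Let $(\mathcal M,d)$ be a complete separable CAT(κ) space with known $\kappa\ge0$; see Bridson & Haefliger (1999) for the definition. Negative curvature is included in κ = 0. The observations $X_1,X_2,\ldots$ have a common law $P$ and generate the filtration $(\mathcal F_n)$. We assume that $F(m)=\mathbb E d(X,m)^2$ attains a finite minimum $V$ at a point μ, which need not be unique. Put

$$Z_i=d(X_i,\mu)^2,\qquad \sigma^2=\operatorname{Var}Z_1,\qquad \widehat V_n=\inf_m \frac1n\sum_{i=1}^n d(X_i,m)^2 .$$

The $Z_i$ are the unobserved *oracle losses*. For κ > 0, define

$$C(x,y)=\cos\min\{\sqrt\kappa\, d(x,y),\pi\},\qquad h(s)=\frac{2}{\sqrt\kappa}\sin\frac{\min(\sqrt\kappa\,s,\pi)}2,$$

so that $h\{d(x,y)\}^2=2\{1-C(x,y)\}/\kappa$. For κ = 0, put $h(s)=s$.

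**Condition (B).** The observations lie in a closed ball of radius $r$ with $\sqrt\kappa\,r<\pi/2$. We write $K=\cos^{-3}(\sqrt\kappa\,r)$.

For κ = 0 this only says that the data are bounded, and $K=1$. Under (B), the mean exists, is unique and lies in the ball (Sturm, 2003; Yokota, 2016).

Several results assume diameter at most one. A known diameter bound $D$ reduces to this case by dividing the metric by $D$, which replaces κ by $\kappa D^2$. Under (B), one may first replace $\mathcal M$ by the ball.

### 2.1 Boundary and coverage target

We seek intervals that contain $V$ for all $n\ge1$ simultaneously with probability at least $1-\alpha$. Fix a probability measure Π on $(0,1)$ and let $\psi(\lambda)=-\log(1-\lambda)-\lambda$. For $q\ge0$, define $u(q)>0$ by

$$\int\exp\{\lambda u(q)-\psi(\lambda)q\}\,\Pi(d\lambda)=2/\alpha. \tag{1}$$

This is the mixture empirical Bernstein boundary of Howard et al. (2021). For example, the density $[\lambda\log(1/\lambda)\{\log\log(1/\lambda)\}^2]^{-1}$ on $(0,e^{-e})$, due to Robbins & Siegmund (1970), gives $u(q)\le\{1+o(1)\}(2q\log\log q)^{1/2}$.

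### 2.2 Certified online estimation

**Algorithm 1 (Centre and certificate).** Fix any $c_0\in\mathcal M$. At time $n$, compute the predictable loss $Y_n=d(X_n,c_{n-1})^2$. Set $c_1=X_1$, $\rho_1=1$ and $g_1=Y_1$. For $n\ge2$, let $s_n=\sqrt{\kappa Y_n}$ and proceed as follows.

1. If $s_n<\pi$, set
$$a_n=\rho_{n-1}+s_n\cot s_n,\qquad \rho_n=(a_n^2+s_n^2)^{1/2},\qquad g_n=\frac{2Y_n}{\rho_n+a_n},$$
where $0\cot0=1$. Obtain $c_n$ by moving from $c_{n-1}$ towards $X_n$ along the geodesic. The distance moved is $\kappa^{-1/2}\arccos(a_n/\rho_n)$ if κ > 0, and $\sqrt{Y_n}/n$ if κ = 0.
2. If $s_n\ge\pi$, set $c_n=c_{n-1}$, $\rho_n=\rho_{n-1}$ and $g_n=Y_n$.

Maintain $A_n=\sum_{i\le n}Y_i$, $G_n=\sum_{i\le n}g_i$ and $L_n=A_n-G_n$.

We call $L_n$ the *certificate* and $G_n$ its *gap*. The algorithm does not use the centre or radius of the ball in (B). Geodesics shorter than $\pi/\sqrt\kappa$ are unique and continuous in their endpoints, so all these quantities are measurable.

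### 2.3 The confidence sequence

**Algorithm 2 (Interval, for diameter at most one).** Put $\bar Y_n=A_n/n$, $\bar Y_0=0$ and $\epsilon_0=1$. Maintain

$$Q_n=\sum_{i\le n}(Y_i-\bar Y_{i-1})^2,\qquad \widetilde Q_n=\sum_{i\le n}\min\{1,\ |Y_i-\bar Y_{i-1}|+2\epsilon_{i-1}\}^2 .$$

Report

$$\underline V_n=\frac{L_n-u(\widetilde Q_n)}n,\qquad \overline V_n=\frac{A_n+u(Q_n)}n, \tag{2}$$

and set $\epsilon_n=\max\{s\in[0,1]:\rho_nh(s)^2\le n(\overline V_n-\underline V_n)\}$.

The radius $\epsilon_n$ will bound the distance from $c_n$ to μ. It lets the observed losses stand in for the oracle losses when the variance is estimated. Each observation costs one distance, one geodesic step and two evaluations of $u$. The memory is one point and a fixed number of scalars.

### 2.4 Representative geometries

**Nonpositive curvature.** The case κ = 0 covers Hilbert and hyperbolic spaces, affine-invariant covariance matrices and phylogenetic tree space. Here $\rho_n=n$ and $g_n=Y_n/n$. In a Hilbert space, $L_n=n\widehat V_n$ exactly.

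**Spheres.** On a unit sphere of any dimension, (B) covers every cap smaller than a hemisphere. Laws with larger support can be handled by a second condition. Let $w_c=s/\sin s$ with $s=\sqrt\kappa\,d(X,c)$, and let $w_c=\infty$ if $s\ge\pi$.

**Condition (C).** We have κ > 0, $\sup_c\mathbb Ew_c^2<\infty$, and $\inf_c\mathbb E\{w_cC(X,o)\}>0$ for some $o\in\mathcal M$.

On $\mathbb S^q$ with $q\ge3$, any bounded density $f$ meets the moment requirement. Since $w_c\ge1$, the last requirement holds if $\sup_{C(x,o)<0}f(x)$ is less than a dimensional constant times $\mathbb E\,C(X,o)_+$. Thus (C) includes sufficiently concentrated von Mises–Fisher laws, whose support meets the cut locus of every centre.

## 3 Theoretical guarantees

The first result is deterministic.

**Theorem 1 (Pathwise certificate).** *For every sequence in $\mathcal M$, every $n\ge1$ and every $m\in\mathcal M$,*

$$\sum_{i=1}^nd(X_i,m)^2\ \ge\ L_n+\rho_n\,h\{d(c_n,m)\}^2. \tag{3}$$

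*In particular, $L_n\le n\widehat V_n$. Under (B),*

$$\rho_n\ge n/K,\qquad g_n\le KY_n/n,\qquad d(c_{n-1},c_n)\le K\sqrt{Y_n}/n. \tag{4}$$

Under (B), the online losses therefore exceed those of the best centre in hindsight by at most $K\sum_{i\le n}Y_i/i$. This logarithmic regret bound holds even for $\pi/4<\sqrt\kappa\,r<\pi/2$, where the losses need not be convex.

**Theorem 2 (Finite-sample coverage and oracle width).** *Let the observations be i.i.d. and let $\mathcal M$ have diameter at most one.*

*(i) With probability at least $1-\alpha$,*
$$\underline V_n\le V\le\overline V_n\quad\text{and}\quad d(c_n,\mu)\le\epsilon_n\qquad\text{for every }n\ge1.$$

*(ii) Under (B), the width is at most $\{K(1+\log n)+2u(n)\}/n$.*

*(iii) If (B) or (C) holds, $\sigma>0$ and $u(q)=o(q)$, then*
$$\overline V_n-\underline V_n=\{2+o(1)\}\,u(n\sigma^2)/n\qquad\text{almost surely.}$$

An oracle who observed the $Z_i$ and applied the same boundary would obtain the width in (iii). Coverage itself needs neither (B) nor (C). In an unfavourable geometry, the observable gap $G_n$ widens the interval and coverage is retained.

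**Dependent streams.** Define the remainder $\Delta_n=\sum_{i\le n}Z_i-L_n$. By (3), it is nonnegative and controls every effect of estimating the centre:

$$0\le\sum_{i\le n}Z_i-n\widehat V_n\le\Delta_n,\qquad \sum_{i\le n}Z_i-A_n=\Delta_n-G_n,\qquad \rho_nh\{d(c_n,\mu)\}^2\le\Delta_n. \tag{5}$$

We measure dependence by the gain from forecasting $k$ steps ahead:

$$\delta(k)=\sup_{j\ge0}\ \sup_{\xi}\ \mathbb E\{d(X_{j+k},\mu)^2-d(X_{j+k},\xi)^2\},$$

where ξ ranges over $\mathcal F_j$-measurable points of $\mathcal M$. Independent data have $\delta\equiv0$. Put

$$\omega_i=\min_{k\ge1}\{\delta(k)+4Kk/i\},\qquad \Lambda_n=\sum_{i\le n}\omega_i .$$

**Theorem 3 (Offline and online profiling).** *In (i) and (ii), assume (B) and diameter at most one.*

*(i) If the stream is stationary and ergodic, then $\Delta_n/n\to0$ almost surely. Hence $c_n\to\mu$, and $L_n/n$, $\widehat V_n$ and $\bar Y_n$ converge to $V$, almost surely.*

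*(ii) Under arbitrary dependence, for all $n\ge1$ and $x>0$,*
$$\mathbb P\Big(\max_{j\le n}\Delta_j\ge x\Big)\le2\Lambda_n/x. \tag{6}$$
*If $k\delta(k)\to0$, then $\max_{j\le n}\Delta_j=o_{\mathbb P}(\sqrt n)$. If $\delta(k)=O(k^{-b})$ for some $b>1$, then $\Delta_n=o(\sqrt n)$ almost surely.*

*(iii) If κ = 0 and the data are i.i.d., boundedness is unnecessary: (6) holds with $V(1+\log n)$ in place of $2\Lambda_n$.*

For diameter at most one, $\delta(k)$ is at most the β-mixing coefficient $\beta(k)$. So under (B), stationarity and $\sum_k\beta(k)<\infty$, all three estimators inherit the scalar central limit theorem for the $Z_i$, with its long-run variance.

That variance can be estimated from the observed losses. In the almost-sure case of (ii), (4) and (5) give $\sum_{i\le n}(Y_i-Z_i)^2=o(\sqrt n)$. A batch-means standard deviation with batch length ℓ changes by at most $\{\ell n^{-1}\sum_{i\le n}(Y_i-Z_i)^2\}^{1/2}$ when $Y$ replaces $Z$. This tends to zero for $\ell=O(\sqrt n)$.

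Finite-sample coverage is also available when a uniform mixing bound is known.

**Proposition 1 (Finite-sample coverage under dependence).** *Let $\mathcal M$ have diameter at most one. Suppose that, for all $j$ and $k$, the conditional law of $X_{j+k}$ given $\mathcal F_j$ is almost surely within total variation $\varphi(k)$ of $P$. Fix positive integers $k_0,k_1,\ldots$. For $2^l\le n<2^{l+1}$, put $k=k_l$, $T_n=\sum_{i\le n}d(c_{i-1},c_i)$ and*
$$e_n=\varphi(k)+\frac kn\left\{\frac12\left\lceil\frac{2^{l+1}}k\right\rceil\log\frac{2k(l+1)(l+2)}\alpha\right\}^{1/2}.$$
*With probability at least $1-\alpha$, for every $n\ge1$,*
$$L_n/n-e_n\ \le\ V\ \le\ \bar Y_n+2(k-1)T_n/n+e_n .$$

Under (B), both $T_n$ and $G_n$ are at most $K(1+\log n)$. If φ decays geometrically, a suitable choice $k_l\asymp l+1$ then gives width $O\{(\log n\log\log n/n)^{1/2}\}$.

## 4 Sharpness of the conditions

The radius in (B) marks the limit of inference that is uniform over CAT(κ) spaces.

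**Theorem 4 (Critical radius).** *Let κ > 0 and let the observations be i.i.d.*

*(i) There is a universal constant $C_0$ such that, in every complete separable CAT(κ) space and for every law on a closed ball of radius $\pi/(2\sqrt\kappa)$,*
$$\mathbb E|\widehat V_n-V|\le C_0\kappa^{-1}\{(1+\log n)/n\}^{1/4}.$$

*(ii) Let $\pi/2<\sqrt\kappa\,r\le\pi$ and $\gamma=r^2-\pi^2/(4\kappa)$. There are a bounded, complete, separable CAT(κ) space and a ball of radius $r$ in it with the following property. For every $n$ and every estimator $T$,*
$$\sup_P\mathbb E|T-V|\ge\gamma/2,$$
*where $P$ ranges over finitely supported laws on the ball. Any interval with coverage $1-\alpha$ over these laws satisfies $\sup_P\mathbb P(\text{length}\ge\gamma)\ge1-2\alpha$.*

The dependence condition in Theorem 3 also has the right order.

**Theorem 5 (Critical dependence).** *Let $\gamma_k\ge1$ tend to infinity. There is a stationary ergodic Markov chain in a compact CAT(0) space of diameter at most one such that:*

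- *$\delta(k)\le\gamma_k/k$ for every $k$;*
- *$Z_i=V$ for every $i$;*
- *$\sqrt n\,(V-\widehat V_n)\to\infty$ in probability along a subsequence.*

The oracle is exact in this example, so the failure comes entirely from estimating the centre. Since $A_n\le n\widehat V_n+1+\log n$, the online estimate fails in the same way.

## 5 Concluding remarks

An upper curvature bound can replace the smoothness assumptions in sequential inference for Fréchet variance. Inequality (3) supplies the lower confidence limit, the tracking of the centre and the profiling remainder at once.

Some limitations remain. The finite-sample intervals require known bounds on curvature and diameter. The interval of Proposition 1 does not attain the oracle width. The rate at the critical radius in Theorem 4(i) is not claimed to be optimal. Theorem 5 concerns the estimators studied here, not all estimators. The results are theoretical, and widths at moderate sample sizes have not been examined numerically.

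## References

A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59, 2013.

Anonymous. Asymptotically anytime-valid inference for Fréchet variance. Submission to ICLR, 2027.

J. Antezana, E. Ghiglioni, and D. Stojanoff. Ergodic theorem in CAT(0) spaces in terms of inductive means. *Ergodic Theory and Dynamical Systems*, 43, 2023.

M. Arnaudon, C. Dombry, A. Phan, and L. Yang. Stochastic algorithms for computing means of probability measures. *Stochastic Processes and their Applications*, 122, 2012.

Y. Boukhateb, V.-E. Brunel, and A. J. Stromme. Geometry and barycenters in large CAT(κ) spaces. arXiv:2610.17909, 2026.

M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

P. Dubey and H.-G. Müller. Fréchet analysis of variance for random objects. *Biometrika*, 106, 2019.

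X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20, 2015.

S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics*, 49, 2021.

R. Huang, T. Lattimore, A. György, and C. Szepesvári. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. *Journal of Machine Learning Research*, 18, 2017.

G. Lan, A. Nemirovski, and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming*, 134, 2012.

Z. F. Rico and C. Schötz. Finite-sample bounds for Fréchet means of dependent data in metric spaces with curvature bounded above. arXiv:2610.13362, 2026.

H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *The Annals of Mathematical Statistics*, 41, 1970.

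Sequential inference for Riemannian optimization via stochastic gradient descent. Preprint, arXiv:2612.32956, 2026.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 2003.

B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4, 1962.

T. Yokota. Convex functions and barycenter on CAT(1)-spaces of small radii. *Journal of the Mathematical Society of Japan*, 68, 2016.

T. Yokota. Law of large numbers in CAT(1)-spaces of small radii. *Calculus of Variations and Partial Differential Equations*, 57, 2018.

## A Proofs

We use three facts from Bridson & Haefliger (1999, Chapters II.1 and II.3).

- In a CAT(1) space, balls of radius less than $\pi/2$ are convex.
- The Euclidean cone over a CAT(1) space is CAT(0). Its points are $\lambda x$ with $\lambda\ge0$, and the squared distance between $\lambda x$ and $\lambda'y$ is $\lambda^2+\lambda'^2-2\lambda\lambda'C(x,y)$.
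- A metric graph is CAT(1) if all its cycles have length at least $2\pi$.

In a CAT(0) space, the point $y$ at fraction $t$ of the geodesic from $p$ to $q$ satisfies

$$d(y,m)^2\le(1-t)d(p,m)^2+t\,d(q,m)^2-t(1-t)d(p,q)^2. \tag{A.1}$$

When the diameter is at most one, each loss lies in $[0,1]$ and is 2-Lipschitz in either argument. Also, $s\le\tfrac12\max(\pi,\sqrt\kappa)\,h(s)$ for $s\in[0,1]$.

### A.1 Proof of Theorem 1

For $n=1$, (3) reads $d(X_1,m)\ge h\{d(X_1,m)\}$, and (4) is immediate.

If κ = 0, then (A.1) with $t=1/n$ gives
$$n\,d(c_n,m)^2\le(n-1)d(c_{n-1},m)^2+d(X_n,m)^2-(1-1/n)Y_n .$$
Summing proves (3), and (4) holds with equality.

For κ > 0, rescale so that κ = 1. A step with $s_n\ge\pi$ leaves the right side of (3) unchanged, so it preserves (3). Consider a step with $\theta=s_n<\pi$, and put $w_n=\theta/\sin\theta\ge1$.

*Step 1. Add the observation in the cone.* The cone over the geodesic from $c_{n-1}$ to $X_n$ is a planar sector. In this sector, $p=\rho_{n-1}c_{n-1}$ and $q=w_nX_n$ have coordinates $(\rho_{n-1},0)$ and $(\theta\cot\theta,\theta)$. Their vector sum $(a_n,\theta)$ has length $\rho_n$ and angle $t_n=\arccos(a_n/\rho_n)\in[0,\theta]$. Their midpoint is therefore $\tfrac12\rho_nc_n$.

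Apply (A.1) in the cone to this midpoint and the point $1m$. The same relation holds with equality when $1m$ is replaced by the apex. Subtracting the two gives

$$\rho_nC(c_n,m)\ \ge\ \rho_{n-1}C(c_{n-1},m)+w_nC(X_n,m). \tag{A.2}$$

*Step 2. Linearize the loss in the cosine.* The function $\arccos^2$ has derivative $-2\theta/\sin\theta$ at $\cos\theta$. This derivative increases with $\cos\theta$, so the function is convex on $[-1,1]$. Its tangent line gives

$$d(X_n,m)^2\ \ge\ \arccos^2C(X_n,m)\ \ge\ \theta^2+2\theta\cot\theta-2w_nC(X_n,m). \tag{A.3}$$

*Step 3. Induct.* Add (A.3) to (3) at time $n-1$, and use (A.2):

$$\begin{aligned}\sum_{i\le n}d(X_i,m)^2&\ge L_{n-1}+\theta^2+2a_n-2\rho_nC(c_n,m)\\&=L_{n-1}+Y_n-2(\rho_n-a_n)+2\rho_n\{1-C(c_n,m)\}.\end{aligned}$$

Since $2(\rho_n-a_n)=2\theta^2/(\rho_n+a_n)=g_n$, this is (3).

*Step 4. Bound the gap.* Assume (B), let $o$ be the centre of the ball, and put $\chi=\cos r$. By convexity, $c_1,c_2,\ldots$ stay in the ball. Hence $\theta\le2r<\pi$ at every step $n\ge2$. Iterating (A.2) with $w_1=1$ gives

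$$\rho_n\ \ge\ \sum_{i\le n}w_iC(X_i,o)\ \ge\ n\chi. \tag{A.4}$$

Next, $a_n=\rho_n\cos t_n$ and $t_n\le2r$, so $\rho_n+a_n\ge2\rho_n\chi^2$. Therefore $g_n\le Y_n/(n\chi^3)$.

Finally, $\sin t_n=\theta/\rho_n$, and $t_n/\sin t_n\le2r/\sin2r\le\chi^{-2}$ because $r\le\tan r$. Thus $t_n\le\theta/(n\chi^3)$, which proves (4). □

### A.2 Proof of Theorem 2

*Step 1. Properties of the boundary.* The function $u$ is positive and nondecreasing. It is concave, because $\int e^{\lambda s-\psi(\lambda)q}\,\Pi(d\lambda)$ is jointly convex in $(s,q)$. Hence $u(q)\le u(tq)\le tu(q)$ for $t\ge1$. Since $\psi(\lambda)\ge\lambda^2/2$, we also have $u(q)^2\ge2q\log(2/\alpha)$.

Restricting (1) to an interval gives
$$u(q)\le\lambda_1^{-1}\big[\psi(\lambda_2)q+\log\{2/(\alpha\,\Pi[\lambda_1,\lambda_2])\}\big].$$
The bound in Section 2.1 follows by taking $\lambda_2=(2\log\log q/q)^{1/2}$ and $\lambda_1=(1-\eta)\lambda_2$, with η arbitrarily small.

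*Step 2. Two scalar events.* For $\xi\ge-1$ and $0\le\lambda<1$, we have $\exp\{\lambda\xi-\psi(\lambda)\xi^2\}\le1+\lambda\xi$ (Fan et al., 2015). Thus, for adapted $\xi_i\in[-1,1]$,
$$\exp\Big[\lambda\sum_{i\le n}\{\xi_i-\mathbb E(\xi_i\mid\mathcal F_{i-1})\}-\psi(\lambda)\sum_{i\le n}\xi_i^2\Big]$$
is a supermartingale. Mix over Π and apply Ville's inequality, first with $\xi_i=\bar Y_{i-1}-Y_i$ and then with $\xi_i=Z_i-\bar Y_{i-1}$. Note that $\mathbb E(Y_i\mid\mathcal F_{i-1})=F(c_{i-1})\ge V$. With probability at least $1-\alpha$, therefore, for all $n$,

$$V\le\overline V_n,\qquad \sum_{i\le n}Z_i\le nV+u\Big\{\sum_{i\le n}(Z_i-\bar Y_{i-1})^2\Big\}. \tag{A.5}$$

*Step 3. Coverage.* Work on this event and argue by induction. Suppose $d(c_j,\mu)\le\epsilon_j$ for all $j<n$, which is true for $j=0$. Then $|Z_i-Y_i|\le2\epsilon_{i-1}$ for $i\le n$, so the argument of $u$ in (A.5) is at most $\widetilde Q_n$. By (3),

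$$L_n+\rho_nh\{d(c_n,\mu)\}^2\ \le\ nV+u(\widetilde Q_n)\ \le\ n\overline V_n+u(\widetilde Q_n).$$

The first inequality gives $V\ge\underline V_n$. Comparing the outer terms gives $d(c_n,\mu)\le\epsilon_n$. This proves (i).

*Step 4. Size of the gap.* We have
$$n(\overline V_n-\underline V_n)=G_n+u(Q_n)+u(\widetilde Q_n),\qquad Q_n\le\widetilde Q_n\le n. \tag{A.6}$$
Together with (4), this proves (ii).

We claim that under either (B) or (C), almost surely,
$$\liminf_n\rho_n/n>0,\qquad G_n=O(\log n). \tag{A.7}$$
Under (B), this follows from (4). Under (C), almost surely $s_n<\pi$ for all $n\ge2$, so the first inequality in (A.4) still holds. Its summands have bounded conditional second moments, and their conditional means are bounded below by a positive constant. The martingale strong law gives the first claim.

Also $\sum_n\mathbb Ew_n^2/n^2<\infty$, so $w_n/n\to0$. Eventually $a_n\ge\rho_{n-1}-w_n>0$, and then $g_n\le2/\rho_n$. This gives the second claim.

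*Step 5. Oracle width.* The variables $Z_i-Y_i$ are bounded and have nonpositive conditional means. Hence $\limsup n^{-1}\sum_{i\le n}(Z_i-Y_i)\le0$ almost surely. By (5) and (A.7), $\Delta_n/n\to0$ and $c_n\to\mu$. It follows that $Y_i-Z_i\to0$, $\bar Y_i\to V$ and $Q_n/n\to\sigma^2$.

By (A.6), (A.7) and $u(n)=o(n)$, we have $\epsilon_n\to0$. So $\widetilde Q_n/n\to\sigma^2$ as well. Step 1 shows that $u(Q_n)$ and $u(\widetilde Q_n)$ are both asymptotic to $u(n\sigma^2)$, and that $G_n=o\{u(n\sigma^2)\}$. Now (A.6) proves (iii). □

### A.3 Proof of Theorem 3

In parts (i) and (ii), (4) gives $g_i\le K/i$ and $d(c_{i-1},c_i)\le K/i$. Recall that $\Delta_n=\sum_{i\le n}(g_i+Z_i-Y_i)$.

*Step 1. Ergodic streams.* The empirical law converges weakly to $P$ almost surely. The losses are uniformly bounded and uniformly Lipschitz, so their averages converge uniformly in the centre. Hence $\mathbb E\widehat V_k\to V$.

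Fix $k$ and define
$$R_j=\sum_{i=j+1}^{j+k}Z_i-\inf_m\sum_{i=j+1}^{j+k}d(X_i,m)^2 .$$
Within this window, each predictable centre is within $Kk/(j+1)$ of $c_j$. Therefore
$$\sum_{i=j+1}^{j+k}(Z_i-Y_i)\le R_j+2Kk^2/(j+1).$$
Sum over $0\le j\le n-k$ and divide by $nk$. All but at most $2k$ indices are counted exactly $k$ times. Birkhoff's theorem gives
$$\limsup_n\Delta_n/n\le\mathbb ER_0/k=V-\mathbb E\widehat V_k .$$
Letting $k\to\infty$ proves (i).

*Step 2. Lag the centres.* For $j\le0$, let $c_j=c_0$ and let $\mathcal F_j$ be trivial. For every $k\ge1$,

$$|Y_i-d(X_i,c_{i-k})^2|\le4K(k-1)/i. \tag{A.8}$$

For $k\le i/2$, this follows by adding the lengths of $k-1$ steps. For $k=1$, both sides vanish. In the remaining case, the right side exceeds one.

Let $k_i$ attain the minimum defining $\omega_i$, and put $\eta_i=Z_i-d(X_i,c_{i-k_i})^2$. Then
$$g_i+Z_i-Y_i\le\eta_i+4Kk_i/i .$$
The sequence $\omega_i$ is nonincreasing, so $k_i\le i\omega_i\le\Lambda_n$ for $i\le n$.

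*Step 3. Stop the remainder.* Let τ be a stopping time with $1\le\tau\le n$. Write
$$\mathbf 1\{i\le\tau\}=\mathbf 1\{\tau>i-k_i\}-\mathbf 1\{i-k_i<\tau<i\}.$$
The event $\{\tau>i-k_i\}$ belongs to $\mathcal F_{i-k_i}$. Forecasting by $c_{i-k_i}$ on this event, and by μ off it, shows that
$$\mathbb E[\eta_i\mathbf 1\{\tau>i-k_i\}]\le\delta(k_i).$$
The last indicator in the decomposition is nonzero for at most $\max_{i\le n}k_i\le\Lambda_n$ indices, and $|\eta_i|\le1$. Thus
$$\mathbb E\Delta_\tau\le\sum_{i\le n}\{\delta(k_i)+4Kk_i/i\}+\Lambda_n=2\Lambda_n .$$
Take τ to be the first time that $\Delta_j\ge x$, or $n$ if there is no such time up to $n$. Since $\Delta_\tau\ge0$, Markov's inequality gives (6).

*Step 4. Rates.* If $k\delta(k)\to0$, choose $k=\lceil\varepsilon\sqrt i\rceil$ with ε arbitrarily small. This gives $\omega_i=o(i^{-1/2})$ and $\Lambda_n=o(\sqrt n)$.

If $\delta(k)=O(k^{-b})$, then $\Lambda_n=O(n^{1/(1+b)})$. For $b>1$, apply (6) at $n=2^l$ with $x=n^\zeta$, where $1/(1+b)<\zeta<1/2$. The Borel–Cantelli lemma gives $\Delta_n=O(n^\zeta)$ almost surely. This proves (ii).

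*Step 5. Unbounded data.* For κ = 0, put $\Delta_0=0$. Then $\Delta_n-\Delta_{n-1}=Z_n-(1-1/n)Y_n$. By induction, $0\le\Delta_n\le\sum_{i\le n}Z_i$, so $\Delta_n$ is integrable. Under independence, the increment has conditional mean at most $V/n$. Optional stopping gives $\mathbb E\Delta_\tau\le V(1+\log n)$, which proves (iii). □

### A.4 Proof of Proposition 1

Fix $l$ and $k=k_l$, use the conventions of Step 2 above, and put $\widetilde Y_i=d(X_i,c_{i-k})^2$. The mixing bound gives
$$\mathbb E(\widetilde Y_i\mid\mathcal F_{i-k})\ge V-\varphi(k),\qquad \mathbb E(Z_i\mid\mathcal F_{i-k})\le V+\varphi(k).$$

Along each residue class modulo $k$, the conditionally centred variables are martingale differences with range of length one. Each class has at most $\lceil2^{l+1}/k\rceil$ indices below $2^{l+1}$. Apply the maximal Azuma–Hoeffding inequality to both sequences in each class, at level $\alpha/\{2k(l+1)(l+2)\}$.

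These levels sum to α over the sequences, the classes and $l\ge0$. Outside the exceptional events, for all $n$,
$$nV\le\sum_{i\le n}\widetilde Y_i+ne_n,\qquad \sum_{i\le n}Z_i\le nV+ne_n .$$
Each step of the centre lies between $c_{i-k}$ and $c_{i-1}$ for at most $k-1$ values of $i$. Hence $\sum_{i\le n}\widetilde Y_i\le A_n+2(k-1)T_n$. Finally, $L_n\le\sum_{i\le n}Z_i$ by (3). □

### A.5 Proof of Theorem 4

Rescale so that κ = 1.

*Step 1. The closed ball of radius $\pi/2$.* Let $o$ be its centre and let $0<\eta\le1$. Move every point a distance η towards $o$, stopping if $o$ is reached. By Minkowski's inequality, $\sqrt V$ and $\widehat V_n^{1/2}$ each change by at most η. Both are at most $\pi/2$, so $V$ and $\widehat V_n$ each change by at most $\pi\eta$.

The moved data satisfy (B) with $K=\sin^{-3}\eta$. Run Algorithm 1 on them from $c_0=o$. All losses are at most $\pi^2$, and $\mathbb EY_i\ge\mathbb EZ_i$. So $\mathbb E\Delta_n\le\mathbb EG_n\le\pi^2K(1+\log n)$. By (5), the original data satisfy
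$$\mathbb E|\widehat V_n-V|\le2\pi\eta+\frac{\pi^2}{\sqrt n}+\frac{\pi^2(1+\log n)}{n\sin^3\eta}.$$
Taking $\eta=\{(1+\log n)/n\}^{1/4}$ proves (i).

*Step 2. A graph for larger radii.* For $J\ge1$, take vertices $o$, $x_{j,\pm}$ for $1\le j\le J$, and $m_v$ for $v\in\{+,-\}^J$. Join $o$ to each $x_{j,\pm}$ by an edge of length $r$. Join $m_v$ to each $x_{j,v_j}$ by an edge of length $\pi/2$. Glue these graphs, over all $J$, at $o$.

The result is bounded, complete and separable. It is simple and bipartite, so every cycle has at least four edges and length at least $2\pi$. Hence it is CAT(1).

The only two-edge path from $x_{j,+}$ to $x_{j,-}$ passes through $o$. Every other path has length at least $2\pi\ge2r$. Thus $d(x_{j,+},x_{j,-})=2r$.

*Step 3. Two indistinguishable models.* Within the $J$th graph, let $P_0$ be uniform on all the $x_{j,\pm}$, and let $P_v$ be uniform on the $x_{j,v_j}$. All these laws are supported in the closed ball of radius $r$ about $o$.

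For every $m$, the triangle inequality gives
$$d(x_{j,+},m)^2+d(x_{j,-},m)^2\ge2r^2,$$
so $V(P_0)\ge r^2$. The values $V(P_v)$ are all equal by symmetry. They are at most $\pi^2/4$, as the centre $m_v$ shows.

Choose $v$ uniformly at random. Conditional on no index $j$ being repeated, a sample of size $n$ has the same law under this mixture as under $P_0$. The two sample laws are therefore within total variation $n^2/J$.

Consequently, the two mean absolute errors of any estimator sum to at least $\gamma(1-n^2/J)$. Likewise, under $P_0$, an interval with coverage $1-\alpha$ contains both variances with probability at least $1-2\alpha-n^2/J$. Letting $J\to\infty$ proves (ii). □

### A.6 Proof of Theorem 5

*Step 1. One scale.* Fix integers $N\ge2$ and $\Gamma\ge1$, and put
$$\varepsilon=1/N,\qquad \ell=2\Gamma^2N,\qquad n=\Gamma^2N^2 .$$
Let $\mathcal T$ be the tree whose root is joined to two branch points by edges of length ε, with two further edges of length one leaving each branch point. Give $\mathcal T^{N^3}$ the Euclidean product metric. Restrict to the closed ball of radius two about the point $0$ whose coordinates are all roots. This is a compact CAT(0) space.

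A *label* consists of a coordinate and one of its two branch points. Start with a uniform label. At each later time, redraw it uniformly with probability $1/\ell$. The observation equals the root in every unlabelled coordinate. In the labelled coordinate, it equals one of the two tips beyond the branch point, chosen by a fresh fair coin.

This is a stationary, irreducible and aperiodic finite Markov chain. Its law is invariant under exchanging the two halves of any factor. Its unique mean is therefore $0$, and $Z_i=V=(1+\varepsilon)^2$.

*Step 2. Forecasting gains little.* If the label is redrawn during the next $k$ steps, the resulting observation is independent of the past, and no forecast improves on $0$. Otherwise, the observation is uniform on two points at distance two, so every forecast has expected loss at least one. The gain is then at most $(1+\varepsilon)^2-1\le3\varepsilon$. Hence

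$$k\,\delta(k)\le3\varepsilon k(1-1/\ell)^k\le3\min\{k/N,\ 2\Gamma^2\}. \tag{A.9}$$

*Step 3. Hindsight gains more.* The number of redraws up to time $n$ has mean and variance at most $N/2$. By Chebyshev's inequality, it exceeds $N$ with probability at most $2/N$. The first $N+1$ labels repeat a coordinate with probability at most $1/N$.

Outside these two events, place the centre at the observed branch point in each labelled coordinate, and at the root elsewhere. This centre lies in the ball, and every observation has loss at most $1+N\varepsilon^2=1+\varepsilon$. Thus, with probability at least $1-3/N$,

$$V-\widehat V_n\ge\varepsilon=\Gamma/\sqrt n. \tag{A.10}$$

*Step 4. Combine the scales.* For $j\ge1$, put $\lambda_j=4^{-j-2}$ and $\Gamma_j=j/\lambda_j$. Choose $N_j\ge2^j$ so large that $\gamma_k\ge2\Gamma_j^2$ whenever $k\ge N_j$. The minimum in (A.9) is then at most $\gamma_k$ for every $k$.

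Take the product of the corresponding spaces, with the $j$th squared distance multiplied by $\lambda_j$, and run the chains independently. The product is compact and CAT(0), with squared diameter at most $16\sum_j\lambda_j<1$. The product chain is stationary and mixing, hence ergodic, and $Z_i=V$.

Squared distances add over the independent components, so
$$k\,\delta(k)\le3\gamma_k\sum_j\lambda_j\le\gamma_k .$$
Each component has constant oracle loss, so it contributes a nonnegative amount to $V-\widehat V_n$. At $n_j=\Gamma_j^2N_j^2$, (A.10) therefore gives
$$\sqrt{n_j}\,(V-\widehat V_{n_j})\ge\lambda_j\Gamma_j=j$$
with probability at least $1-3/N_j$, which tends to one. □
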